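# Rate-Optimal Single-Run Estimation of the Squared Error for Symmetric Multiple Testing Procedures in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multiple testing procedure is often used to select and estimate the significant components of a vector observed in independent Gaussian noise of known variance. Existing estimates of the resulting error use the specific form of the procedure or rerun it on perturbed data. We show that symmetry is enough. Consider any procedure that ignores the numbering of the $n$ hypotheses and rejects at least those whose statistics exceed the universal threshold. One formula, computed from the data and a single output, estimates the realized squared error of hard or soft thresholding with accuracy $O(\sqrt n\log^{3/2}n)$, uniformly over all such procedures and all mean vectors. No single-run estimate has a better worst-case order, even among procedures that control the false discovery rate. The estimate is asymptotically normal when the mean is sparse and the number of rejections is $o_P(n/\log^3n)$. The upper bounds follow from an orthogonality theorem for arbitrary permutation-equivariant maps. This theorem also gives an estimator whose total risk is within $O(\log^2n)$ of the best equivariant oracle whenever the means lie in an interval of length $O(\sqrt{\log n})$.

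**Keywords:** false discovery rate; loss estimation; thresholding; permutation equivariance; compound decision problem

## 1. Introduction

When $n$ hypotheses are tested together, a standard measure of type I errors is the false discovery rate [1]
$$\mathrm{FDR}=E\,\frac{V}{\max(|\mathcal R|,1)},$$
where $\mathcal R$ is the set of rejected hypotheses and $V$ is the number of true null hypotheses in it. Besides the Benjamini–Hochberg procedure [1], there are its conservative version [2], procedures that estimate the proportion of null hypotheses [3], and procedures based on the local false discovery rate [4]. All of them are *symmetric*: renumbering the observations only renumbers the decisions.

If the hypotheses concern the means of Gaussian observations, a testing procedure also defines an estimator, which replaces the insignificant observations by zeros [5]. One would like to know its error on the data at hand. Palionnaya and Shestakov [6] proved that a Stein-type risk estimate is asymptotically normal at the Benjamini–Hochberg threshold, provided that about $n^{1-\gamma}$ or fewer components are significant, with $\gamma>1/2$. The rate of convergence was studied in [7] and weakly dependent noise in [8]. These results concern one procedure and very sparse vectors.

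Stein's estimate [9] and its variance formula [10] do not solve the general problem, because they require weak differentiability. Corrections for discontinuities [11] and for data-driven tuning [12] have to be derived for each rule. The randomization methods of [13,14] rerun the procedure and are unbiased for its risk at a higher noise level. Empirical Bayes estimates of sums involving unobserved parameters were studied in [15] for fixed summands and independent random parameters. In the same setting, Tweedie's formula is used in [16] to remove selection bias.

In this paper, the means are fixed and the procedure may be any symmetric function of the whole sample. The noise is independent and Gaussian with known variance. We construct an estimate $\hat W$ of the noise vector $W$ such that $W-\hat W$ is almost orthogonal to the output of any given symmetric map (Theorem 3). For symmetric thresholding procedures that reject all observations above the universal threshold, we then prove the following.

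- The realized squared error can be estimated from a single run with accuracy $O(\sqrt n\log^{3/2}n)$, with no assumption on the means (Theorem 4).
- The estimate is asymptotically normal if the mean is sparse and there are not too many rejections. For the Benjamini–Hochberg procedure this covers every $\gamma>0$ (Theorem 5).
- The order $\sqrt n\log^{3/2}n$ is optimal for single-run estimates. Knowing the procedure improves the worst case by at most a factor of order $\sqrt{\log n}$. Without symmetry, no single-run estimate has uniform accuracy $o(n)$ (Theorem 6).

Theorem 3 also applies to the compound decision problem. For light-tailed means, Jiang and Zhang [17] bounded the total regret relative to the best coordinatewise rule by $O(\log^5n)$. The gap between that rule and the best symmetric rule was studied in [18–20]. Polyanskiy and Wu [21] proved the lower bounds $c(\log n/\log\log n)^2$ for priors with fixed compact support and $c\log^2n$ for sub-Gaussian priors. The first was matched by Chen and Wu [22]; see also [23]. Corollary 1 matches the second. It holds for fixed means and relative to the best symmetric rule.

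Section 2 describes the model and the class of procedures. Section 3 constructs $\hat W$ and proves the orthogonality theorem. Section 4 studies the error estimate and the lower bounds, and Section 5 concludes.

## 2. Preliminaries

We observe
$$X_i=\mu_i+W_i,\qquad i=1,\dots,n,$$
where $\mu\in\mathbb R^n$ is unknown and the $W_i$ are independent $N(0,\sigma^2)$ variables. Since $\sigma$ is known, we rescale and take $\sigma=1$. The $i$-th null hypothesis is $\mu_i=0$. The squared error, or loss, of an estimator $\hat\mu$ is
$$L=L(\hat\mu)=\|\hat\mu(X)-\mu\|^2.$$
Our target is $L$ and not the risk $EL$, since one run of an arbitrary procedure does not show what it would do on other samples.

Throughout, $n\ge10$ and $\lambda=\sqrt{2\log n}$ is the universal threshold. Thus $\lambda\ge2$, $\lambda^3\le n$ and $e^{-2\lambda^2}=n^{-4}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\varphi$ for the standard normal density and put $0/0=0$.

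A Borel map $d:\mathbb R^n\to\mathbb R^n$ is called *symmetric* if $d(\pi x)=\pi d(x)$ for every permutation $\pi$ of the coordinates. Let $\mathcal T$ be the class of procedures $(\mathcal R,\tau)=(\mathcal R(X),\tau(X))$ such that:

- the indicator vector of $\mathcal R$ is a symmetric map;
- $\tau$ is a permutation-invariant Borel function with values in $[0,\lambda]$;
- $\mathcal R$ contains every $i$ with $|X_i|>\lambda$.

The associated estimator is
$$\hat\mu_i=(X_i-\tau\operatorname{sgn}X_i)\,\mathbf 1(i\in\mathcal R).\tag{1}$$
Hard thresholding corresponds to $\tau=0$, and soft thresholding to $\mathcal R=\{i:|X_i|>\tau\}$. In general, $\mathcal R$ need not consist of the largest observations.

The third requirement is the convention of [6] that the threshold does not exceed $\lambda$. Adding these rejections to any procedure increases its FDR by at most $P(\max_i|W_i|>\lambda)\le(\pi\log n)^{-1/2}$.

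We measure sparsity by
$$s(\mu)=\sum_{i=1}^n\min(\mu_i^2,1).$$
The class $L_0(\eta_n)$ of [5,6] consists of vectors with at most $n\eta_n$ nonzero components, so $s(\mu)\le n\eta_n$ on it. In the class $L_p(\eta_n)$, $0<p<2$, the $k$-th largest $|\mu_i|$ is at most $\eta_n(n/k)^{1/p}$, and hence $s(\mu)\le2n\eta_n^p/(2-p)$.

We measure the spread of $\mu$ with the intervals $I_r=[r\lambda,(r+1)\lambda)$, $r\in\mathbb Z$. Let $m(\mu)$ be the number of these intervals that contain at least one $\mu_i$.

Put $F(x)=\sum_{i=1}^n\varphi(x-\mu_i)$. We need three elementary inequalities:
$$|F'|\le2\lambda(F+1),\tag{2}$$
$$E(|W_i|+4\lambda)^2\,\mathbf 1(|W_i|>2\lambda)\le Cn^{-3},\tag{3}$$
$$P(|X_i|\ge t)\le P(|W_i|\ge t)+\min(\mu_i^2,1),\qquad t\ge0.\tag{4}$$
The first follows from $|y|\varphi(y)\le2\lambda\varphi(y)+2\lambda n^{-4}$, and the second is a Gaussian tail bound. The left side of (4) is an even function of $\mu_i$ whose second derivative is at most $2\max|\varphi'|<1$.

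## 3. Estimation of the Noise and Properties of Symmetric Procedures

### 3.1. Orthogonality to an Oracle Residual

We first compare sampling the means with and without replacement. The argument with permanents below is due to Han and Niles-Weed [19], and a bound of this order was obtained by Liang and Han [20]. We include a short proof.

**Lemma 1.** *Let $p_1,\dots,p_N$ be normal densities with variance $1/2$ whose means lie in an interval of length $a$. Put*
$$p(y)=\frac1{N!}\sum_\pi\prod_{i=1}^Np_{\pi(i)}(y_i),\qquad q(y)=\prod_{i=1}^N\frac1N\sum_{l=1}^Np_l(y_i).$$
*Then $\int p^2/q\le e^{a^2}$.*

**Proof.** The matrix $M_{ii'}=\int p_ip_{i'}/\sum_lp_l$ is positive semidefinite and doubly stochastic. Denote its eigenvalues by $1=\nu_0\ge\nu_1\ge\dots\ge\nu_{N-1}\ge0$. Expanding the square gives $\int p^2/q=(N^N/N!)\operatorname{per}M$.

Let $\zeta$ be a circular complex Gaussian vector with covariance $M$. Wick's formula and the arithmetic–geometric mean inequality give
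$$\operatorname{per}M=E\prod_i|\zeta_i|^2\le N^{-N}E\|\zeta\|^{2N}.$$
The variable $\|\zeta\|^2$ is a sum of independent standard exponential variables with weights $\nu_j$. Therefore
$$\int\frac{p^2}q\le\sum_{k_0+\dots+k_{N-1}=N}\ \prod_j\nu_j^{k_j}\le\prod_{j\ge1}\frac1{1-\nu_j}.$$

Fix $j\ge1$. Cut the interval into $j$ equal parts and group the indices accordingly. For a nonempty group $G$, define $M^G$ in the same way as $M$, using only the densities in $G$. The Cauchy–Schwarz inequality gives
$$v^TMv=\int\frac{(\sum_iv_ip_i)^2}{\sum_ip_i}\le\sum_Gv_G^TM^Gv_G,\qquad M^G_{ii'}\ge\frac{(\int\sqrt{p_ip_{i'}})^2}{|G|}\ge\frac{\varepsilon}{|G|},$$
where $\varepsilon=e^{-a^2/(2j^2)}$.

Subtracting $\varepsilon/|G|$ from all entries of $M^G$ leaves a symmetric matrix with nonnegative entries and row sums $1-\varepsilon$. Hence $v^TMv\le(1-\varepsilon)\|v\|^2$ whenever $v$ has zero sum on each group. These vectors form a subspace of codimension at most $j$, so $1-\nu_j\ge e^{-a^2/(2j^2)}$. It remains to note that $\sum_{j\ge1}1/(2j^2)<1$. $\square$

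For now we consider only observations in $I_0=[0,\lambda)$. Put
$$S=\{i:|\mu_i|\le3\lambda\},\qquad F_S(x)=\sum_{i\in S}\varphi(x-\mu_i),\qquad z=-F_S'/F_S.$$
If $S$ is empty, then $z=0$. Otherwise Tweedie's formula gives $z(x)=x-\bar\mu(x)$, where $\bar\mu$ is the posterior mean for the empirical distribution of $(\mu_i)_{i\in S}$. The function $\bar\mu$ is nondecreasing with values in $[-3\lambda,3\lambda]$. In particular, $|z|\le4\lambda$ on $I_0$.

**Theorem 1.** *Let $u$ be a symmetric map such that $\|u\|\le1$ and $u_i(x)=0$ when $x_i\notin I_0$. For every $\mu\in\mathbb R^n$,*
$$E\Big(\sum_{i=1}^nu_i(X)\,(W_i-z(X_i))\Big)^2\le C\log^2n.$$

**Proof.** If $i\notin S$ and $X_i\in I_0$, then $|W_i|>2\lambda$. By (3) and the Cauchy–Schwarz inequality, the sum over $i\notin S$ has bounded second moment. Assume that $S$ is nonempty and condition on $(X_i)_{i\notin S}$. Then $(u_i)_{i\in S}$ is a symmetric map of $(X_i)_{i\in S}$.

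Write $W=W'+W''$ with independent $N(0,I/2)$ vectors, and put $A=\mu+W'$. Then
$$W=2(X-A)+(W'-W'').$$
The vector $W'-W''$ is standard normal and independent of $X$, so its contribution has second moment at most 1. It remains to bound
$$Y=\sum_{i\in S}u_i(X)\,\big(2(X_i-A_i)-z(X_i)\big).$$

This is a permutation-invariant function of the pairs $(A_i,X_i)$, $i\in S$. Its distribution is therefore unchanged if the means $(\mu_i)_{i\in S}$ are permuted uniformly at random. Let $P_*$ be the resulting law of the pairs. Let $Q_*$ be their law when the means are replaced by independent draws $\Theta_i$ from the empirical distribution of $(\mu_i)_{i\in S}$. The transition from $A$ to $X$ is the same under both laws, so Lemma 1 gives
$$E_{Q_*}(dP_*/dQ_*)^2\le e^{36\lambda^2}.$$

Under $Q_*$,
$$2(X_i-A_i)-z(X_i)=\bar\mu(X_i)-\Theta_i+(W_i''-W_i').$$
Given $X$, these variables are independent and centered. Each is the sum of a variable confined to an interval of length $6\lambda$ and an independent standard normal variable. By Hoeffding's lemma, each is sub-Gaussian with variance parameter $9\lambda^2+1\le10\lambda^2$. Hence $Q_*(|Y|>t)\le2e^{-t^2/(20\lambda^2)}$, and the Cauchy–Schwarz inequality yields
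$$P_*(|Y|>t)\le\min\Big\{1,\ \sqrt2\exp\Big(18\lambda^2-\frac{t^2}{40\lambda^2}\Big)\Big\}.$$
Integration gives $EY^2\le C\lambda^4$. $\square$

### 3.2. Construction of the Noise Estimate

The function $z$ depends on $\mu$. As in [24], we estimate it with a band-limited density estimate and a regularized denominator. To obtain the exact logarithmic order, we project in a weighted space. Weighted Bernstein-type inequalities were used for a related purpose in [22].

Put $\rho=\lambda^3$. Assign the indices independently and uniformly to three groups $B_1,B_2,B_3$.

The first group determines a weight:
$$v(x)=\sum_{i\in B_1}\lambda e^{-4\lambda|x-X_i|},\qquad w(x)=\min\{n,\ \rho+v(x)+ne^{4\lambda(|x|-2\lambda)}\}.$$
We have $\rho\le w\le n$. The function $h=\log(w/n)$ is $4\lambda$-Lipschitz and vanishes outside $[-2\lambda,2\lambda]$.

Let $\mathcal B$ be the space of real square-integrable functions with Fourier transform supported in $[-2\lambda,2\lambda]$. Give it the norm $\|f\|_w^2=\int f^2/w$, which is equivalent to the usual one. Let $K$ be its reproducing kernel, so that
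$$f(x)=\int K(x,y)f(y)\,\frac{dy}{w(y)},\qquad f\in\mathcal B.$$

The second group determines
$$\hat F(x)=3\sum_{i\in B_2}\frac{K(x,X_i)}{w(X_i)},\qquad \hat z(x)=\left[-\frac{\hat F'(x)}{\max(\hat F(x),0)+\rho}\right]_{2\lambda},$$
where $[\,\cdot\,]_{2\lambda}$ denotes truncation to $[-2\lambda,2\lambda]$.

For $i\in B_3$ with $X_i\in I_0$, set $\tilde W_i=\hat z(X_i)$. For the other two groups, permute the roles of the groups cyclically. For $X_i\in I_r$, apply the same construction to the sample $(X_j-r\lambda)_{j\le n}$. Finally, average over the assignment:
$$\hat W=E(\tilde W\mid X).$$
The map $X\mapsto\hat W$ is symmetric, depends only on the data, and satisfies $|\hat W_i|\le2\lambda$.

For a differentiable function $f$, write $\Gamma(f)=\lambda^2f^2+(f')^2$.

**Lemma 2.** *For each realization of $w$ there is a function $\Omega\ge\lambda$ such that $\int_{I_0}\Omega^3\le C\lambda^4$ and*
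$$\Gamma(f)(x)\le C\,\Omega(x)^3\,w(x)\,\|f\|_w^2,\qquad f\in\mathcal B.$$

**Proof.** Let $\mathcal P_y$ denote convolution with the Poisson kernel $y/(\pi(x^2+y^2))$, and let $\mathcal H$ be the Hilbert transform. We use three classical facts [25]:

- a function $G$ in the Hardy space $H^2$ of the upper half-plane satisfies $\log|G(x+iy)|\le\mathcal P_y(\log|G|)(x)$;
- $\mathcal H$ is bounded on $L^3(\mathbb R)$;
- the maximal operator $g\mapsto\sup_{y>0}|\mathcal P_yg|$ is bounded on $L^3(\mathbb R)$.

Put $h^*=\sup_{y>0}|\mathcal P_y\mathcal Hh'|$ and $\Omega=\lambda+h^*$. Then $\int(h^*)^3\le C\int|h'|^3\le C\lambda^4$, which proves the first claim. Taking Fourier transforms shows that $\partial_y\mathcal P_yh=-\mathcal P_y\mathcal Hh'$. Since $\mathcal P_yh$ is also $4\lambda$-Lipschitz,
$$\mathcal P_yh(t)\le h(x)+y\,h^*(x)+4\lambda|t-x|.\tag{5}$$

A function $f\in\mathcal B$ is entire, and $e^{2i\lambda\zeta}f(\zeta)$ belongs to $H^2$. The first fact and Jensen's inequality give, for $y>0$,
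$$|f(t+iy)|^2\le e^{4\lambda y}\,n\,e^{\mathcal P_yh(t)}\,\mathcal P_y(f^2/w)(t)\le e^{4\lambda y}\,n\,e^{\mathcal P_yh(t)}\,\frac{\|f\|_w^2}{\pi y}.$$
As $f$ is real on $\mathbb R$, the same bound holds at $t-iy$.

Fix $x$ with $\Omega=\Omega(x)<\infty$. By (5), on the circle of radius $1/\Omega$ around $x$,
$$|f(x+e^{i\theta}/\Omega)|\le C\,\big(w(x)\,\Omega/|\sin\theta|\big)^{1/2}\,\|f\|_w.$$
The function $|\sin\theta|^{-1/2}$ is integrable. Cauchy's formulas now give
$$|f(x)|+|f'(x)|/\Omega\le C(w(x)\Omega)^{1/2}\|f\|_w.\qquad\square$$

**Theorem 2.** *For every $\mu\in\mathbb R^n$,*
$$E\sum_{i:\,X_i\in I_0}\big(\hat W_i-z(X_i)\big)^2\le C\log^2n.$$

**Proof.** By Jensen's inequality it suffices to consider $\tilde W$, and the three groups contribute equally. Given the assignment, the observations in $B_3$ are independent of $\hat z$, and their densities sum to at most $F$. Thus it suffices to prove
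$$E\int_{I_0}(\hat z-z)^2F\le C\lambda^4.\tag{6}$$
Put $H=F+\rho$ and $z_\rho=-F'/H$. By (2), $|z_\rho|\le2\lambda$, that is, $\log H$ is $2\lambda$-Lipschitz.

*Step 1: the weight.* We have $Ev(x)=\frac13\int\lambda e^{-4\lambda|y|}F(x+y)\,dy$, and hence
$$H(x)/9\le Ev(x)+\rho/6\le H(x)/3.$$
The variable $v(x)$ is a sum of $n$ independent terms with values in $[0,\lambda]$. By Bernstein's inequality, $|v(x)-Ev(x)|\le Ev(x)/2+3\rho$ with probability at least $1-2n^{-3}$. In that case $cH(x)\le\rho+v(x)\le CH(x)$.

Apply this on a grid of mesh at most $1/\lambda$ in $[-2\lambda,2\lambda]$ with $O(\lambda^2)$ points. Both $\log H$ and $\log(\rho+v)$ are $4\lambda$-Lipschitz. Also $H\le2n$, and $w=n$ outside this interval. Therefore, on an event $\mathcal E$ of probability at least $1-C\lambda^2n^{-3}$,
$$H\le Cw\ \text{ on }\mathbb R,\qquad w\le CH\ \text{ on }I_0.\tag{7}$$

*Step 2: the estimate of $F$.* Condition on the assignment and on the observations in $B_1$, and suppose that $\mathcal E$ holds. Put $F_2=3\sum_{i\in B_2}\varphi(\cdot-\mu_i)$. The conditional mean of $\hat F$ is $\Pi F_2$, where $\Pi$ is the orthogonal projection of $L^2(dx/w)$ onto $\mathcal B$.

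The functions $K(x,\cdot)$ and $\partial_xK(x,\cdot)$ represent the functionals $f\mapsto f(x)$ and $f\mapsto f'(x)$ on $\mathcal B$. Lemma 2 bounds their norms. Using (7), we obtain
$$\lambda^2\operatorname{Var}\hat F(x)+\operatorname{Var}\hat F'(x)\le9\int\frac{\lambda^2K(x,y)^2+(\partial_xK(x,y))^2}{w(y)^2}F(y)\,dy\le C\,\Omega(x)^3w(x).$$

To bound the bias, cut the Fourier transform of $F_2$ at $\pm2\lambda$ and write $F_2=F_{\rm lo}+F_{\rm hi}$ with $F_{\rm lo}\in\mathcal B$. This transform is bounded in modulus by $3ne^{-\xi^2/2}$, so
$$\|F_{\rm hi}\|_2+\|F_{\rm hi}\|_\infty+\|F_{\rm hi}'\|_\infty\le Cn^{-3}.$$
Now $\Pi F_2-F_2=\Pi F_{\rm hi}-F_{\rm hi}$ and $\|\Pi F_{\rm hi}\|_w\le\|F_{\rm hi}\|_2$. Another application of Lemma 2 shows that the conditional mean of $\Gamma(\hat F-F_2)$ is at most $C\Omega^3w$.

Averaging over the assignment gives
$$E\,\Gamma(F_2-F)(x)=2\sum_i\Gamma(\varphi)(x-\mu_i)\le C\lambda^2F(x).$$
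Together with (7) and Lemma 2, these bounds imply
$$E\,\mathbf 1_{\mathcal E}\int_{I_0}\frac{\Gamma(\hat F-F)}H\le C\lambda^4.\tag{8}$$

*Step 3: the ratio.* If $|\hat F-F|\le H/2$, then
$$|\hat z-z_\rho|\le2\big(|\hat F'-F'|+2\lambda|\hat F-F|\big)/H.$$
Otherwise $|\hat z-z_\rho|\le4\lambda\le8\lambda|\hat F-F|/H$. In both cases $(\hat z-z_\rho)^2\le C\,\Gamma(\hat F-F)/H^2$. By (8),
$$E\int_{I_0}(\hat z-z_\rho)^2F\le C\lambda^4+16\lambda^2n\,P(\mathcal E^c)\le C\lambda^4.$$

*Step 4: the regularization.* On $I_0$ we have $0\le F-F_S\le n^{-3}$ and $|F'-F_S'|\le2\lambda n^{-3}$. Replacing $F$ by $F_S$, both in $z_\rho$ and as the weight, therefore changes $\int_{I_0}(z_\rho-z)^2F$ by at most $C$. This settles the case of empty $S$.

Otherwise put $\Psi=\rho^2/(F_S+\rho)\in[0,\rho]$. Since $-z'\le\bar\mu'$ and $\bar\mu'\ge0$, the modified integral is
$$\int_0^\lambda\frac{\rho^2z^2F_S}{(F_S+\rho)^2}=\int_0^\lambda z\,\Psi'=[z\Psi]_0^\lambda-\int_0^\lambda z'\Psi\le8\lambda\rho+6\lambda\rho=14\lambda^4.$$
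This proves (6). $\square$

### 3.3. The Orthogonality Theorem

**Theorem 3.** *Let $d$ be any symmetric map. Let $J\subset\mathbb Z$ be such that $d_i(x)=0$ when $x_i\notin\bigcup_{r\in J}I_r$; the choice $J=\mathbb Z$ is allowed. For every $\mu\in\mathbb R^n$,*
$$E\,\frac{\langle d(X),W-\hat W\rangle^2}{\|d(X)\|^2}\le C\min\{|J|,m(\mu)\}\,\log^2n.$$

**Proof.** Put
$$d^{(r)}_i=d_i\,\mathbf 1(X_i\in I_r),\qquad\xi_r=\langle d^{(r)},W-\hat W\rangle/\|d^{(r)}\|.$$
By the Cauchy–Schwarz inequality, the ratio in the statement is at most $\sum_{r\in J}\xi_r^2$. The map $d^{(r)}/\|d^{(r)}\|$ is symmetric. Theorems 1 and 2, applied to the sample shifted by $-r\lambda$, give $E\xi_r^2\le C\log^2n$. This proves the bound with $|J|$.

At most $7m(\mu)$ of the intervals $I_r$ lie within distance $2\lambda$ of some $\mu_i$. The sum of $\xi_r^2$ over all other intervals is at most $\sum_i(|W_i|+2\lambda)^2\mathbf 1(|W_i|>2\lambda)$, which has bounded mean by (3). $\square$

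The norm of $W-\hat W$ can be of order $\sqrt n$. By Theorem 3, when $m(\mu)$ is bounded, a symmetric rule cannot find a direction in which this vector is typically larger than $O(\log n)$.

**Corollary 1.** *Let $\hat\mu$ be any symmetric estimator, $g=X-\hat\mu$ and $\mu^*=X-\hat W$. For every $\mu\in\mathbb R^n$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\big|n+\|g\|^2-2\langle g,\hat W\rangle-L(\hat\mu)\big|\le C\beta^{-1/2}\big(\sqrt n+\|g\|\sqrt{m(\mu)}\,\log n\big).$$
*Moreover,*
$$E\max\{L(\mu^*)-L(\hat\mu),0\}\le C\,m(\mu)\log^2n.\tag{9}$$

**Proof.** The expression under the first modulus equals $n-\|W\|^2+2\langle g,W-\hat W\rangle$, so Theorem 3 and Chebyshev's inequality apply. For (9), put $d=\hat\mu-\mu^*$ and $\xi=\langle d,W-\hat W\rangle/\|d\|$. Since $\mu^*-\mu=W-\hat W$,
$$L(\hat\mu)-L(\mu^*)=\|d\|^2+2\|d\|\xi\ge-\xi^2.\qquad\square$$

In (9) the symmetric map $\hat\mu$ may be chosen with knowledge of $\mu$, so the comparison includes the best equivariant oracle. If the $\mu_i$ are drawn independently from a sub-Gaussian prior, then $E\,m(\mu)$ is bounded in terms of the sub-Gaussian constant, and the Bayes rule is symmetric. The total regret of $\mu^*$ is then $O(\log^2n)$, which is the order of the lower bound in [21].

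## 4. Asymptotic Properties of the Error Estimate

We return to the estimators (1). For them the dependence on $m(\mu)$ can be removed by treating a smooth part of the residual with Stein's identity.

Let $\psi_\tau$ be the continuous odd function that equals $x$ on $[0,\lambda]$, is linear on $[\lambda,2\lambda]$, and equals $\tau$ on $[2\lambda,\infty)$. It is 1-Lipschitz, bounded by $\lambda$, and affine in $\tau$. At the corners we take the derivative from the side of the origin. Put
$$d_i=\big(\tau\operatorname{sgn}X_i-\psi_\tau(X_i)\big)\,\mathbf 1(i\in\mathcal R)$$
and define
$$\hat L=\sum_{i\notin\mathcal R}(X_i^2-1)+\sum_{i\in\mathcal R}(1+\tau^2)-2\sum_{i\in\mathcal R}\big(\psi_\tau'(X_i)+d_i\hat W_i\big).\tag{10}$$
The first two sums form the estimate studied in [6]. The third is a correction over the rejected hypotheses. The procedure enters (10) only through its output $(\mathcal R,\tau)$ on the observed sample.

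**Theorem 4.** *For every procedure in $\mathcal T$ and every $\mu\in\mathbb R^n$,*
$$E(\hat L-L)^2\le Cn\log^3n.$$
*For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|\hat L-L|\le C\beta^{-1/2}\Big(\sqrt{n+s(\mu)\log n}+\sqrt{|\mathcal R|}\,\log^{3/2}n\Big).\tag{11}$$

**Proof.** If $i\notin\mathcal R$, then $|X_i|\le\lambda$, so $\psi_\tau(X_i)=X_i$ and $\psi_\tau'(X_i)=1$. Hence the residual $g=X-\hat\mu$ satisfies $g_i=\psi_\tau(X_i)+d_i$ for all $i$, and
$$\hat L=n+\|g\|^2-2\sum_{i=1}^n\psi_\tau'(X_i)-2\langle d,\hat W\rangle.$$
Put $e_i(y)=\psi_\tau(\mu_i+y)-y$ and $V_\tau=\sum_i\big(e_i(W_i)W_i-e_i'(W_i)\big)$. Since $L=\|W-g\|^2$,
$$\hat L-L=(\|W\|^2-n)+2V_\tau+2\langle d,W-\hat W\rangle.\tag{12}$$

The variable $V_\tau$ is affine in $\tau$, so $|V_\tau|\le\max(|V_0|,|V_\lambda|)$. For nonrandom $\tau$, its summands are independent and centered, with variances $Ee_i(W_i)^2+Ee_i'(W_i)^2$. This is the second-order Stein identity for Lipschitz functions ([10], Theorem 2.1). Furthermore,
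$$|e_i(W_i)|\le\min(|\mu_i|,2\lambda)+|W_i|\,\mathbf 1(|W_i|>\lambda),\qquad|e_i'(W_i)|\le2\cdot\mathbf 1(|X_i|>\lambda).$$
Using (4) and $EW_i^2\mathbf 1(|W_i|>\lambda)\le C\lambda/n$, we obtain, also for random $\tau$,
$$EV_\tau^2\le C\,(s(\mu)+1)\log n.\tag{13}$$

The map $d$ is symmetric, $|d_i|\le\lambda$, and $d_i=0$ when $|X_i|\ge2\lambda$. Theorem 3 with $J=\{-2,-1,0,1\}$ gives
$$|\langle d,W-\hat W\rangle|\le\lambda\sqrt{|\mathcal R|}\;\xi,\qquad E\xi^2\le C\log^2n.\tag{14}$$
Both claims follow from (12)–(14) and Chebyshev's inequality. $\square$

Since $s(\mu)\le n$, inequality (11) gives a finite-sample confidence interval for $L$ with no assumption on $\mu$.

The theorem also covers tuning. Suppose that the FDR level, or the procedure itself, is selected within $\mathcal T$ by a permutation-invariant Borel rule, for example by minimizing (10) over a finite family. The result again belongs to $\mathcal T$. The same bounds therefore hold for the selected procedure, whatever the number of candidates.

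**Theorem 5.** *Consider a sequence of procedures in $\mathcal T$ and of vectors $\mu\in\mathbb R^n$. If $s(\mu)=o(n/\log n)$ and $|\mathcal R|=o_P(n/\log^3n)$, then*
$$\frac{\hat L-L}{\sqrt{2n}}\Rightarrow N(0,1).$$
*These conditions hold in each of the following cases.*

*(a) The procedure is any member of $\mathcal T$ with $\mathrm{FDR}\to0$, and $\mu\in L_0(\eta_n)$ with $\eta_n=o(\log^{-3}n)$.*

*(b) The procedure is hard or soft thresholding at the minimum of $\lambda$ and the Benjamini–Hochberg threshold of level $\alpha_n\le\alpha<1$, and $s(\mu)=o(n/\log^3n)$.*

**Proof.** By (13) and (14), the last two terms of (12) are $o_P(\sqrt n)$. The central limit theorem applies to the first term.

In case (a), the inequality $|\mathcal R|>2n\eta_n$ implies that more than half of the rejections are false. This has probability at most $2\,\mathrm{FDR}\to0$.

In case (b), put $N(t)=\#\{i:|X_i|\ge t\}$ and $\Delta=\sup_t|N(t)-EN(t)|$. Symmetrization and Doob's inequality for a random walk give $E\Delta\le C\sqrt n$. If the Benjamini–Hochberg rule makes $k\ge1$ rejections, then $k=N(t_k)$, where $P(|W_1|\ge t_k)=\alpha_nk/n$. By (4),
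$$k\le\alpha k+s(\mu)+\Delta.$$
Also $|\mathcal R|\le k+N(\lambda)$ and $EN(\lambda)\le1+s(\mu)$. Thus $|\mathcal R|=O_P(s(\mu)+\sqrt n)$. $\square$

Case (b) includes $L_0(\eta_n)$ with $\eta_n\le n^{-\gamma}$ and $L_p(\eta_n)$ with $\eta_n^p\le n^{-\gamma}$, for every $\gamma>0$. The centering is at the realized error. It may be replaced by the risk whenever $L-EL=o_P(\sqrt n)$.

We now show that the order in Theorem 4 cannot be improved. Let $\mathcal T_0$ consist of the procedures in $\mathcal T$ that have $\tau=0$ and satisfy $\mathrm{FDR}\le(\log n)^{-1/2}$ at every $\mu\in\mathbb R^n$.

**Theorem 6.** *The following statements hold for all sufficiently large $n$.*

*(a) Every Borel function $\tilde L(X,\mathcal R)$ satisfies*
$$\sup_{\mathcal T_0}\ \sup_{\mu\in\mathbb R^n}E|\tilde L-L|\ge c\sqrt n\,\log^{3/2}n.$$

*(b) There is a single procedure in $\mathcal T_0$ for which every Borel function $\tilde L(X)$ satisfies*
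$$\sup_{\mu\in\mathbb R^n}E|\tilde L-L|\ge c\sqrt n\,\log n.$$

*(c) If symmetry is dropped from the definition of $\mathcal T_0$, the supremum in (a) is at least $cn\sqrt{\log n}$.*

**Proof.** *A family of priors.* Fix a smooth even function $b\ge0$ supported in $[-1,1]$ with $\int\xi^2b(\xi)\,d\xi=1$. Put $\omega=\lambda/2$, $k=\lceil\omega\lambda\rceil$, and
$$\kappa(t)=\int\sin(t\xi)\,\xi b(\xi)\,d\xi,\qquad\tilde\kappa(y)=\int\sin(\omega y\xi)\,e^{\omega^2\xi^2/2}\,\xi b(\xi)\,d\xi.$$
These are odd Schwartz functions. They satisfy $\kappa'\ge1/2$ on $[-1,1]$ and $(\tilde\kappa*\varphi)(x)=\kappa(\omega x)$. Since $e^{\omega^2/2}=n^{1/4}$, two integrations by parts give $|\tilde\kappa(y)|\le C\lambda^4n^{1/4}/(1+y^2)$.

Let $q(y)=\lambda/(\pi(\lambda^2+y^2))$. Then $\log q$ is $\lambda^{-1}$-Lipschitz, and
$$1/q(y)\le C\lambda\big(1+(y-j/\omega)^2\big),\qquad1\le j\le k.\tag{15}$$
For $\theta\in[-1,1]^k$ put
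$$q_\theta(y)=q(y)+n^{-1/2}\sum_{j=1}^k\theta_j\tilde\kappa(y-j/\omega).$$
By (15), $|q_\theta-q|\le C\lambda^7n^{-1/4}q$. Hence $q_\theta$ is a probability density for large $n$.

If the $\mu_i$ are drawn independently from $q_\theta$, the $X_i$ are independent with density
$$f_\theta(x)=(q*\varphi)(x)+n^{-1/2}\sum_{j=1}^k\theta_j\kappa(\omega x-j),$$
and $E(W_i\mid X,\theta)=z_\theta(X_i)$, where $z_\theta=-f_\theta'/f_\theta$. Uniformly in $x$ and $\theta$, we have $f_\theta=(1+o(1))q$ and $|f_\theta'|\le(q*\varphi)/\lambda+C\lambda n^{-1/2}$. Thus, on $D=[\lambda/2,\lambda]$,
$$c/\lambda\le f_\theta\le C/\lambda,\qquad|z_\theta|\le1.\tag{16}$$
Inequality (15) also gives
$$\int\frac{|\kappa(\omega x-j)|}{q(x)}\,dx\le C,\qquad1\le j\le k.\tag{17}$$

We shall use the following standard fact ([26], Section 2.4). If two densities have $\chi^2$-divergence at most $C/n$, then the minimum of their $n$-fold, or $(n-1)$-fold, product densities has integral at least $e^{-C}/2$.

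*FDR control.* Let $\mathcal G$ be the event that at least $n/4$ observations satisfy $|X_i|>\lambda$. Under each of the priors, $P(|X_1|>\lambda)\to1/2$, so $P(\mathcal G^c)\le e^{-cn}$.

Every procedure below has $\tau=0$ and $\mathcal R=\{i:|X_i|>\lambda\}\cup\mathcal R'$, where $\mathcal R'\subset\{i:X_i\in D\}$ and $\mathcal R'$ is empty outside $\mathcal G$. At every $\mu$, the FDR of such a procedure is at most
$$P(\max_i|W_i|>\lambda)+4P(W_1\ge\lambda/2)\le(\log n)^{-1/2}.$$
Its loss is
$$L=\|W\|^2+\sum_{i:\,|X_i|\le\lambda}(X_i^2-2X_iW_i)-\sum_{i\in\mathcal R'}(X_i^2-2X_iW_i).\tag{18}$$

*Proof of (a).* Let $\theta$ be uniform on $\{-1,1\}^k$, and put $\bar z_i=E(W_i\mid X)=E(z_\theta(X_i)\mid X)$.

Fix $x\in D$, let $j=\lceil\omega x\rceil$, and let $\theta^j$ be $\theta$ with its $j$-th sign reversed. The identity
$$(z_\theta-z_{\theta^j})f_\theta=-(f_\theta-f_{\theta^j})'-z_{\theta^j}(f_\theta-f_{\theta^j})$$
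and (16) give $|z_\theta(x)-z_{\theta^j}(x)|\ge c\lambda^2n^{-1/2}$. By (17), the $\chi^2$-divergence between $f_\theta$ and $f_{\theta^j}$ is at most $C/n$.

For $X_i=x$, pair $\theta$ with $\theta^j$ and use the triangle inequality. Integrating over the other $n-1$ observations and then over $x\in D$ yields
$$E\,|z_\theta(X_i)-\bar z_i|\,\mathbf 1(X_i\in D)\ge\int_D\frac c\lambda\,\lambda^2n^{-1/2}\,dx\ge c\lambda^2n^{-1/2}.\tag{19}$$

For $\vartheta\in\{-1,1\}^k$, define a symmetric procedure by setting, on $\mathcal G$,
$$\mathcal R'_\vartheta=\{i:X_i\in D,\ z_\vartheta(X_i)>\bar z_i\}.$$
We compare two experiments. In experiment A, we use $\vartheta=\theta$. In experiment B, we draw $\vartheta$ from the posterior distribution of $\theta$ given $X$, by applying its quantile function, for a fixed ordering of the cube, to an independent uniform variable $U$.

The posterior is a permutation-invariant function of $X$. Hence each value of $U$ defines a nonrandom procedure in $\mathcal T_0$. Both experiments are therefore mixtures over pairs consisting of a procedure in $\mathcal T_0$ and a vector $\mu$.

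The pair $(X,\mathcal R)$ has the same law in the two experiments. The conditional mean of $W_i$ given $(X,\vartheta)$ is $z_\vartheta(X_i)$ in A and $\bar z_i$ in B. By (18),
$$E_AL-E_BL=2E\,\mathbf 1_{\mathcal G}\sum_iX_i\mathbf 1(X_i\in D)\max\{z_\theta(X_i)-\bar z_i,0\}.$$
Given $X$, the variable $z_\theta(X_i)-\bar z_i$ is centered, so the mean of its positive part is half the mean of its modulus. Using (16) and (19), we obtain
$$E_AL-E_BL\ge\frac\lambda2\big(c\lambda^2\sqrt n-2ne^{-cn}\big)\ge c\lambda^3\sqrt n.$$
If $\tilde L$ is not integrable, there is nothing to prove. Otherwise $E_A\tilde L=E_B\tilde L$, and so $E_A|\tilde L-L|+E_B|\tilde L-L|\ge c\lambda^3\sqrt n$. This proves (a).

*Proof of (b).* For $\vartheta\in\{-1,1\}^k$ put $v(x)=\sum_j\vartheta_j\kappa(\omega x-j)$. Then $|v|\le C$, and $\int v^2/q\le Ck$ by (17). For uniformly random signs, Jensen's inequality gives $E|v'(x)|\ge\omega/2$ on $D$. We can therefore fix $\vartheta$ so that the set $B=\{x\in D:v'(x)>0\}$ satisfies $\int_Bv'\ge c\lambda^2$.

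Take $\mathcal R'=\{i:X_i\in B\}$ on $\mathcal G$, and consider the two priors with $\theta=\pm k^{-1/2}\vartheta$. Their marginal densities $f_\pm$ have $\chi^2$-divergence at most $C/n$. Put $B'=[-\lambda,\lambda]\setminus B$. On $\mathcal G$, the loss is the sum of a known function $a(X)$ and
$$Y=\sum_i\big(W_i^2-2X_iW_i\mathbf 1(X_i\in B')\big).$$

Under either prior, $\operatorname{Var}Y\le Cn\lambda^2$ and $E_\pm Y=n+2n\int_{B'}xf_\pm'(x)\,dx$. Integration by parts gives $|\int_{-\lambda}^\lambda xv'(x)\,dx|\le C\lambda$, whereas $\int_Bxv'(x)\,dx\ge c\lambda^3$. Therefore
$$\delta:=|E_+Y-E_-Y|=4\sqrt{n/k}\,\Big|\int_{B'}xv'(x)\,dx\Big|\ge c\lambda^2\sqrt n.$$

By the two-point argument, under one of the priors the statistic $\tilde L-a(X)$ differs from the mean of $Y$ by at least $\delta/2$ with probability at least $c$. With probability tending to one, $\mathcal G$ holds and $Y$ differs from its mean by less than $\delta/4$. Thus $E|\tilde L-L|\ge c\delta$ under that prior, which proves (b).

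*Proof of (c).* Draw the $\mu_i$ independently from $q$. Repeat the comparison of experiments A and B with $\mu$ in place of $\theta$ and $X_i-\mu_i$ in place of $z_\theta(X_i)$. The posterior draw in B now uses $n$ independent uniform variables.

The conditional density of $W_i$ given $X$ is bounded below on $[-1,1]$. Hence the left side of (19) is now at least $c$. The event $\mathcal G^c$ contributes at most $P(\mathcal G^c)^{1/2}$ to it. It follows that $E_AL-E_BL\ge cn\lambda$. $\square$

Theorems 4 and 6(a) together show that the minimax mean absolute error of a single-run estimate, over $\mathcal T$ or over $\mathcal T_0$, has exact order $\sqrt n\log^{3/2}n$.

## 5. Conclusions

In independent Gaussian noise of known variance, the realized squared error of a symmetric thresholding procedure can be estimated without knowing how the procedure works. For procedures that reject all observations above the universal threshold, the estimate (10) is rate-optimal among single-run estimates and remains valid after symmetric tuning. Under the conditions of Theorem 5 it gives asymptotically exact confidence intervals. The underlying orthogonality theorem also yields the optimal order $\log^2n$ of the total regret for sub-Gaussian priors.

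We have not evaluated the absolute constant in (11), which would be needed to use that interval numerically. For estimates designed for a known symmetric procedure, the worst-case order lies between $\sqrt n\log n$ and $\sqrt n\log^{3/2}n$, and we have not determined it. Unknown variance and dependent noise also remain open.
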